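# Pointwise density estimation on an unknown submanifold: the minimax rate for arbitrary intrinsic smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate, at a fixed point, a density supported on an unknown $d$-dimensional submanifold of $\mathbb R^D$. The support is $\alpha$-Hölder, and the density is $\beta$-Hölder and bounded below. Both regularities are measured through the exponential map. For all $\alpha\ge2$, $\beta>0$ and $d\ge1$, we determine the best rate that holds uniformly in $D$, with no logarithmic loss. If $\alpha\ge3$ or $d\le8$, this rate is $n^{-\frac{\beta}{2\beta+d}\wedge\frac{\alpha+1}{d}}$. The second exponent comes from undetectable isometric bendings, which change the intrinsic position of the target point. In particular, the classical rate is attainable for all $\alpha,\beta,D$ if and only if $d\le6$.

## Introduction

**Setting.** We observe independent points $X_1,\dots,X_n\in\mathbb R^D$ with law $P$. The support of $P$ is an unknown $d$-dimensional submanifold $M$ through a known point $x_0$, and $P$ has a density $f$ with respect to the volume measure of $M$. We want to recover $f(x_0)$, with risk
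$$\mathbb E_{P^{\otimes n}}\big[|\hat f(x_0)-f(x_0)|^p\big]^{1/p},\qquad p\ge1 .$$

**Earlier work.**

- On a known manifold, estimators can use the Riemannian structure directly [Hendriks, 1990; Pelletier, 2005].
- For an unknown manifold, the closest work is [Berenfeld and Hoffmann, 2021], presented in [Berenfeld, 2020]. A kernel estimator attains the exponent $\frac{\beta}{2\beta+d}\wedge\frac{\alpha-1}{2(\alpha-1)+d}$, which is optimal for $\beta\le\alpha-1$. The case $\beta>\alpha-1$ is solved there for $d=1$ and left open for $d\ge2$. We follow the notation of the talk, so the article's $\alpha$ is our $\alpha-1$.
- The minimax results of [Divol, 2022] and [Stéphanovitch, 2024] concern weak losses and also take $\beta\le\alpha-1$. Kernel estimators based on ambient distances are studied further in [Kendrick, 2025] and [Bae and Polonik, 2026].
- For integer $\alpha$, the support, its volume measure and its geodesic distance can be estimated at rate $(\log n/n)^{\alpha/d}$ [Aamari and Levrard, 2019; Divol, 2022; Aamari et al., 2023].

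**Contribution.**

- We build an estimator whose exponent is strictly larger than that of Berenfeld and Hoffmann's kernel estimator for every $\beta>\alpha-1$. Its error can be smaller than the error $n^{-\alpha/d}$ made on the support.
- We prove matching lower bounds in high ambient dimension.
- We extend the conclusion known for curves to all $d\le6$, and show that it fails for $d=7$.

Section 1 describes the model and Section 2 states the results. Section 3 constructs the estimator and Section 4 concludes. Proofs are in Appendix A.

## 1. The statistical model

**Hölder spaces.** Let $a>0$ and $k=\lceil a\rceil-1$. For a map $u$ on a Euclidean ball, $|u|_a$ is the Hölder constant of exponent $a-k$ of $d^ku$, and $\|u\|_{C^a}=|u|_a+\sum_{i\le k}\|d^iu\|_\infty$. Fix $\rho>0$. For a map $u$ on $M$, set
$$|u|_a=\sup_{x\in M}|u\circ\exp_x|_a ,$$
where $\exp_x$ is restricted to the ball of radius $\rho$ of $T_xM$. We write $|M|_\alpha$ for the coefficient of the inclusion $M\to\mathbb R^D$.

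**Reach.** We use two facts about the reach $\tau_M$:

- **(R1)** $\tau_M=\inf_{x\ne y\in M}|y-x|^2/\big(2\operatorname{dist}(y-x,T_xM)\big)$ [Federer, 1959, Theorem 4.18].
- **(R2)** If $|x-y|\le\tau_M/2$, the geodesic distance from $x$ to $y$ is at most $2|x-y|$ [Niyogi et al., 2008, Proposition 6.3].

**Definition 1** (Berenfeld and Hoffmann). Let $\alpha\ge2$, $\beta>0$, $\tau,A,B>0$ and $0<f_{\min}<f_{\max}$. The model $\Sigma^d_{\alpha,\beta}$ consists of the laws on $\mathbb R^D$ such that:

- the support $M$ is a compact connected smooth $d$-submanifold without boundary, with $x_0\in M$, $\tau_M\ge\tau$ and $|M|_\alpha\le A$;
- the density satisfies $f_{\min}\le f\le f_{\max}$ and $|f|_\beta\le B$.

We denote the minimax risk over this model by $R_n(D)$. The maps $\exp_x-x$ and $f\circ\exp_x$ are bounded on the ball of radius $\rho$. By interpolation, their full $C^\alpha$ and $C^\beta$ norms are therefore bounded over the model.

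**Conventions.** Constants, including those in $\lesssim$, $O(\cdot)$ and "$n$ large", depend on $p$ and on the parameters above, but never on $D$. We write $B_r$ for the centred ball of radius $r$ in $\mathbb R^d$. The function $\chi$ is a smooth radial cutoff, equal to $1$ on $B_1$ and supported in $B_2$.

## 2. Main results

Set $s=2\alpha-2$ and
$$\theta_1=\frac{\beta}{2\beta+d},\qquad \theta_2=\frac{\alpha+1}{d},\qquad \theta_3=\frac{2+2s/d}{2+d/\beta+d/s},\qquad \theta=\theta_1\wedge\theta_2\wedge\theta_3 .$$

### 2.1 Upper bound

**Theorem 1.** *For all $\alpha\ge2$, $\beta>0$ and $1\le d<D$, there is an estimator such that, for $n$ large,*
$$\sup_{P\in\Sigma^d_{\alpha,\beta}}\mathbb E_{P^{\otimes n}}\big[|\hat f(x_0)-f(x_0)|^p\big]^{1/p}\lesssim n^{-\theta}.$$

The three exponents have different origins:

- $\theta_1$ is the exponent for a known support;
- $\theta_2$ is the cost of locating $x_0$ intrinsically;
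- $\theta_3$ is the cost of the volume hidden in small oscillations of $M$.

The third exponent matters only for rough supports of large dimension. We have $d\theta_3=F(d\theta_1)$, where $F(x)=2(1+s/d)sx/(s+x)$ is increasing and $F(x)<x$ exactly when $x>s+2s^2/d$. Hence
$$\theta_3<\theta_1\quad\Longrightarrow\quad d\theta_3>s+2s^2/d. \tag{1}$$
It follows that $\theta=\theta_1\wedge\theta_2$ whenever $d(3-\alpha)\le8(\alpha-1)^2$, in particular if $\alpha\ge3$ or $d\le8$. It also follows that $\theta>\frac{\alpha-1}{2(\alpha-1)+d}$ for every $\beta>\alpha-1$.

### 2.2 Lower bound

**Theorem 2.** *Suppose that $\tau,f_{\min}$ are small enough and that $A,B,f_{\max}$ are large enough, in terms of $d,\alpha,\beta,\rho$. Then, for $n$ large:*

1. *$R_n(D)\gtrsim n^{-\theta_1}$ for all $D>d$;*
2. *$R_n(D)\gtrsim n^{-\theta_2}$ for all $D\ge(d+1)(d+2)/2$;*
3. *if $\theta_3<\theta_1\wedge\theta_2$, there is a finite $D_n$ such that $R_n(D)\gtrsim n^{-\theta_3}$ for all $D\ge D_n$.*

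Part 1 is Theorem 3.2 of [Berenfeld and Hoffmann, 2021]. We prove parts 2 and 3.

**Corollary 1.** *Under the assumptions of Theorem 2, for all $\alpha\ge2$, $\beta>0$ and $d\ge1$,*
$$\sup_{D>d}R_n(D)\asymp n^{-\theta}.$$
*If $\alpha\ge3$ or $d\le8$, then for each fixed $D\ge(d+1)(d+2)/2$,*
$$R_n(D)\asymp n^{-\frac{\beta}{2\beta+d}\wedge\frac{\alpha+1}{d}}.$$

**Remark.** Theorem 4 of [Berenfeld, 2020] announces, without proof, a lower bound with exponent $\theta_1\wedge(s/d)$. For $\alpha>3$ and large $D$, part 2 strengthens it. For $\alpha<3$ and $\theta_1>s/d$, (1) gives $\theta>s/d$, so that announcement cannot hold when $f_{\min}>0$. We do not use it.

### 2.3 The case of dimension at most six

If $d\le2\alpha+2$, then $\theta_1<1/2\le\theta_2$, and either $\alpha\ge3$ or $d\le8$. Thus $\theta=\theta_1$. If $d>2\alpha+2$, then $\theta_2<\theta_1$ for large $\beta$. This gives the following.

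**Corollary 2.** *Under the assumptions of Theorem 2, the minimax rate is $n^{-\beta/(2\beta+d)}$ for all $\beta$ and $D$ if and only if $d\le2\alpha+2$. In particular, $\alpha$ has no effect on the rate when $d\le6$.*

For $d=7$, $\alpha=2$, $\beta>21$ and $D\ge36$, the rate is $n^{-3/7}$.

## 3. Construction of the estimator

Throughout this section,
$$m=\lceil\beta\rceil-1,\qquad \varepsilon=n^{-1/d},\qquad \bar\varepsilon=\varepsilon\log^2n,\qquad h=n^{-\theta/\beta}.$$
Both $h$ and $\varepsilon/h$ are bounded by negative powers of $n$, so they absorb logarithms. We use four disjoint subsamples $I_1,\dots,I_4$ of size $N=\lfloor n/4\rfloor$.

Several tools are borrowed. Correcting a pilot on fresh data is standard in functional estimation [Bickel and Ritov, 1988; Robins et al., 2008]. Squared differences over close pairs are used in the latter paper and in [Shen et al., 2020], where an exponent analogous to $\theta_3$ appears. We also use twicing kernels [Newey et al., 2004] and Korn's inequality for symmetric tensors (see [Sharafutdinov, 1994]).

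### 3.1 A representation of $f(x_0)$

Let $\Psi:B_r\to M$ be a smooth chart with $r\asymp1$, $\Psi(0)=x_0$, $|d\Psi|+|d^2\Psi|\lesssim1$ and $g:=d\Psi^\top d\Psi\ge I/2$. The function $f\circ\Psi$ may be much less regular than $f\circ\exp_{x_0}$. We therefore work with the derivatives of $f$ along geodesics,
$$S_j(z,w)=\frac{d^j}{dt^j}\Big|_{t=0}f\big(\exp_{\Psi(z)}(t\,d\Psi(z)w)\big),\qquad 0\le j\le m .$$
Each $S_j(z,\cdot)$ is a homogeneous polynomial of degree $j$, which we measure by its supremum over $|w|=1$. The generator of the geodesic flow is
$$\mathcal X=w\cdot\partial_z-\Gamma(w,w)\cdot\partial_w,\qquad \Gamma(w,w)=g^{-1}d\Psi^\top d^2\Psi[w,w],$$
so that
$$\mathcal XS_j=S_{j+1},\qquad j<m. \tag{2}$$

**Lemma 1.** *For $0\le j\le m$, we have $\|S_j\|_{C^{1\wedge(\beta-j)}(B_r)}\lesssim1$.*

Take a smooth function $k$ supported in $[1/2,1]$, with integral one and vanishing moments of orders $1,\dots,m$. Let $k_h=h^{-1}k(\cdot/h)$, and let $\sigma$ be the area of the unit sphere of $\mathbb R^d$. Define
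$$K_h(z)=\frac{k_h(|z|)}{\sigma|z|^{d-1}},\qquad \kappa_j(t)=\int_t^\infty k_h(t')\frac{(t'-t)^j}{j!}\,dt',$$
$$V(z)=\sum_{j=1}^{m-1}\frac{\kappa_j(|z|)}{\sigma|z|^{d+1}}\,g(z)^{-1}\partial_wS_j\Big(z,\frac z{|z|}\Big),\qquad \mathcal D=\tfrac12(\operatorname{div}V)z-\sum_i\partial_i(z_iV). \tag{3}$$
The function $\kappa_j$ equals $(-t)^j/j!$ on $[0,h/2]$ and vanishes for $t\ge h$. It satisfies $|\kappa_j^{(i)}(t)|\lesssim t^{j-i}$.

Finally, let $b(z)=g(z)z-z$. By Gauss's lemma, $b$ vanishes in normal coordinates.

**Proposition 1.** *We have*
$$f(x_0)=\int K_hS_0\,dz-\int b\cdot\mathcal D\,dz+O(h^\beta).$$

Thus, however large $\beta$ is, the use of a wrong chart is accounted for by a single integral against $b$.

### 3.2 A pilot chart

Using (R2), fix $\rho_0<\rho/4$ such that, throughout the model,
$$M\cap B(x_0,\rho_0/2)\subset\exp_{x_0}(B_{\rho_0}),\qquad \|d\exp_{x_0}-\mathrm{id}\|\le1/10\ \text{ on }B_{4\rho_0}.$$
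Consider the set of all maps $\exp_{x_0}\circ\,\iota$ on $\bar B_{4\rho_0}$, where the support ranges over the model and $\iota$ is a linear isometry from $\mathbb R^d$ onto its tangent space at $x_0$. Fix a sequence that is dense in this set for the uniform norm.

Let $\hat E$ be the first term of the sequence such that every point of $I_1$ in $B(x_0,\rho_0/2)$ lies within $\varepsilon^\alpha$ of $\hat E(\bar B_{\rho_0})$. Such a term exists, because the true exponential map belongs to the set.

Let $\varphi$ be a real even Schwartz function whose Fourier transform is $\chi$, and let $\varphi_\varepsilon=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$. All its moments of positive order vanish, and $\varphi_{\varepsilon/2}*\varphi_\varepsilon=\varphi_\varepsilon$. Set
$$G=\chi\big(\cdot/(2\rho_0)\big)(\hat E-x_0),\qquad \tilde E=x_0+\varphi_\varepsilon*G-\varphi_\varepsilon*G(0).$$
Define $\tilde g,\tilde\Gamma,\tilde{\mathcal X},\tilde b$ from $\tilde E$ as in Section 3.1, and let $\tilde J=\sqrt{\det\tilde g}$.

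For a small constant $\rho_1$ and $|X_i-x_0|\le10h$, put
$$Z_i=\operatorname*{argmin}_{|z|\le\rho_1}|X_i-\tilde E(z)|,\qquad \delta_i=X_i-\tilde E(Z_i).$$
The other observations contribute zero to all sums below.

**Proposition 2.** *There are an event $\Omega$ with $\mathbb P(\Omega^c)\lesssim n^{-p}$ and a random function $\lambda\ge\varepsilon$ on $B_{\rho_1}$, both determined by $I_1$, such that the following hold on $\Omega$.*

1. *There is a chart $\Psi=\tilde E+\delta$ of $M$ on $B_{\rho_1}$, as in Section 3.1, with $d\tilde E^\top\delta=0$. Whenever $Z_i$ is defined, $X_i=\Psi(Z_i)$.*
2. *We have $\lambda\le\bar\varepsilon$ and $\|\delta(z+\lambda(z)\,\cdot)\|_{C^\alpha(B_2)}\lesssim\lambda(z)^\alpha$ for every $z$.*
3. *We have $|\tilde b(z)|\lesssim\varepsilon^\alpha\min(1,|z|/\varepsilon)$.*

*Moreover, for each fixed $a>0$ and all $t\le h$,*
$$\mathbb E\Big[\mathbf 1_\Omega\Big(\lambda(0)^a+t^{-d}\int_{B_{3t}}\lambda^a\Big)\Big]\lesssim\varepsilon^a. \tag{4}$$

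From now on, $g,S_j,b,\mathcal D$ refer to this chart. Given $I_1$, the other $Z_i$ have density $q=S_0J$ on $B_{4h}$, where $J=\sqrt{\det g}$. Differentiating $d\tilde E^\top\delta=0$ shows that $\gamma=g-\tilde g$ is given by
$$\gamma_{kl}=-2\langle\partial_{kl}\tilde E,\delta\rangle+\langle\partial_k\delta,\partial_l\delta\rangle. \tag{5}$$
The first term is observed at each sample point. The second will be estimated from close pairs.

### 3.3 Pilot derivatives

Call a family $(\tilde S_j)_{j\le m}$ *admissible* if it satisfies the following conditions.

- We have $\tilde S_j=\varphi_{\varepsilon/2}*S_j'$, where $S_j'(z,\cdot)$ is a homogeneous polynomial of degree $j$ and $\|S_j'\|_{C^{1\wedge(\beta-j)}(\mathbb R^d)}\le C_*$. Here $C_*$ is a large constant.
- On $B_{4h}$, we have $\tilde S_0\ge f_{\min}/2$ and, for $j<m$,
$$|\tilde{\mathcal X}\tilde S_j-\tilde S_{j+1}|\le e_j,\qquad\text{where } e_0=h\varepsilon\text{ and }e_j=\varepsilon\log^5n\text{ for }j\ge1 .$$

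Choose an admissible family that minimises, up to $1/n$,
$$\max_{|a|\le m}h^{-d}\Big|\int_{B_h}(z/h)^a\tilde S_0\,dz-\frac1N\sum_{i\in I_2}\frac{(Z_i/h)^a\mathbf 1_{|Z_i|\le h}}{\tilde J(Z_i)}\Big|, \tag{6}$$
where $a$ ranges over multi-indices. As before, choosing from a dense sequence ensures measurability.

**Proposition 3.** *On $\Omega$, admissible families exist. There is a random variable $\Delta\ge0$ with $\|\mathbf 1_\Omega\Delta\|_{L^p}\lesssim(nh^d)^{-1/2}$ such that, on $\Omega$, the differences $T_j=S_j-\tilde S_j$ satisfy*
$$\max_{j\le m}h^j\|T_j\|\lesssim r_n:=\Delta+h^\beta+\bar\varepsilon^2+h^2\varepsilon\log^5n, \tag{7}$$
*where $\|\cdot\|$ is the supremum over $B_{4h}$. For $1\le j<m$ and $t\le h$, they also satisfy*
$$t^{1-d}\int_{B_t}|\partial_zT_j|\lesssim\|T_j\|+t\|T_{j+1}\|+t\varepsilon\log^5n. \tag{8}$$

### 3.4 The corrected estimator

Define $\tilde{\mathcal D}$ by (3), with $\tilde g,\tilde S_j$ in place of $g,S_j$. Consider the matrix field
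$$W=\tfrac12K_h\tilde S_0\,\tilde g^{-1}+\tilde{\mathcal D}z^\top .$$
It is singular at the origin, so we treat each scale separately. For $t\in\{h,h/2,h/4,\dots\}$ with $t\ge\varepsilon$, set
$$W_t(z)=\big(\chi(z/t)-\chi(2z/t)\big)W(z),\qquad \eta_t=\varepsilon(\varepsilon/t)^{d/(2s+d)} .$$

Let $\phi$ be smooth, even and supported in $B_{1/2}$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Put $\psi=2\phi-\phi*\phi$ and $\tilde q=\tilde S_0\tilde J$. Summing over the repeated indices $k,l$, define
$$L_t=-\frac2N\sum_{i\in I_3}\frac{W_t^{kl}(Z_i)\langle\partial_{kl}\tilde E(Z_i),\delta_i\rangle}{\tilde q(Z_i)},$$
$$Q_t=\frac1{2N^2}\sum_{i\in I_3,\ i'\in I_4}\frac{W_t^{kl}(Z_i)\,\partial_{kl}\psi_{\eta_t}(Z_{i'}-Z_i)\,|\delta_{i'}-\delta_i|^2}{\tilde q(Z_i)\tilde q(Z_{i'})} .$$
The estimator $\hat f(x_0)$ is the projection on $[0,f_{\max}]$ of
$$\frac1N\sum_{i\in I_3}\frac{K_h(Z_i)}{\tilde J(Z_i)}-\int\tilde b\cdot\tilde{\mathcal D}-\sum_t(L_t+Q_t). \tag{9}$$
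If some step is undefined, we set $\hat f(x_0)=0$.

## 4. Conclusion

Uniformly in the ambient dimension, the minimax rate is $n^{-\theta}$. Smoothness of the density beyond that of the support can be exploited, but the error cannot go below $n^{-(\alpha+1)/d}$.

The results have the following limits. The estimator uses the model parameters, requires $f_{\min}>0$, and is not designed for computation. The two geometric lower bounds need enough codimension, and the one for $\theta_3$ lets $D$ depend on $n$. When $\theta<\theta_1$, we do not know whether faster rates are possible in small codimension.

## Appendix A. Proofs

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The $S_j$ are bounded because the derivatives of $f\circ\exp_x$ at $0$ are bounded.

Fix a small constant $c$ such that all exponential maps are uniformly bi-Lipschitz on balls of radius $2c<\rho$. Take $z$ and $w$ such that $e=d\Psi(z)w$ has norm $c$, and let $x=\exp_{\Psi(z)}(-e)$. Then $\Psi(z)=\exp_xv$ and $e=d\exp_x(v)v$ for some $v$ with $|v|=c$.

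For $z'$ close to $z$, write $\Psi(z')=\exp_xv'$ with $|v'|\le2c$. Define $w'$ by $d\Psi(z')w'=d\exp_x(v')v'$. The bounds on second derivatives give $|v'-v|+|w'-w|\lesssim|z'-z|$. Since $t\mapsto\exp_x(tv')$ is a geodesic,
$$S_j(z',w')=d^j(f\circ\exp_x)(v')[v',\dots,v'],$$
and the same identity holds without primes. Hence $|S_j(z',w')-S_j(z,w)|\lesssim|z'-z|^{1\wedge(\beta-j)}$. Replacing $w'$ by $w$ costs $O(|z'-z|)$, and homogeneity in $w$ finishes the proof. ∎

*Proof of Proposition 1.* For $m=0$ the claim follows from Lemma 1. Let $m\ge1$. For a unit vector $\omega$, put $u_j(t)=S_j(t\omega,\omega)$. By (2),
$$u_j'=u_{j+1}+\Gamma(\omega,\omega)\cdot\partial_wS_j .$$
We have $\kappa_0'=-k_h$ and $\kappa_0(0)=1$. For $1\le j\le m$, we have $\kappa_j'=-\kappa_{j-1}$ and $\kappa_j(0)=0$. Repeated integration by parts on $[0,\infty)$ gives
$$\int k_hu_0=f(x_0)+\sum_{j=1}^{m-1}\int\kappa_j\,\Gamma(\omega,\omega)\cdot\partial_wS_j+\int\kappa_{m-1}u_m .$$
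Since $\int\kappa_{m-1}=0$, Lemma 1 bounds the last term by $O(h^\beta)$.

Average over $\omega$. The middle sum becomes $\int V\cdot d\Psi^\top d^2\Psi[z,z]\,dz$. The $k$-th component of $d\Psi^\top d^2\Psi[z,z]$ is
$$\sum_{i,l}z_iz_l\big(\partial_ig_{lk}-\tfrac12\partial_kg_{il}\big)=z\cdot\nabla b_k-\tfrac12\partial_k(b\cdot z).$$
One more integration by parts gives $\int b\cdot\mathcal D$. The origin produces no boundary term, because $|V|+|\mathcal D|\lesssim|z|^{-d}$ and $|b|\lesssim|z|$. ∎

### A.2 Proof of Proposition 2

Since $\|G\|_{C^\alpha}\lesssim1$, the usual convolution estimates give
$$\|\tilde E-x_0-G\|_\infty\lesssim\varepsilon^\alpha,\qquad \|d\tilde E-dG\|_\infty\lesssim\varepsilon^{\alpha-1},$$
$$\|\tilde E-x_0\|_{C^\alpha}\lesssim1,\qquad |d\tilde E|_\alpha\lesssim\varepsilon^{-1},\qquad \|d^{k+2}\tilde E\|_\infty\lesssim\varepsilon^{-k}. \tag{10}$$

**Local spacing.** Let $T=T_{x_0}M$, and let $\pi(x)$ be the orthogonal projection of $x-x_0$ on $T$. The set $\exp_{x_0}(B_{4\rho_0})$ is the graph over $T$ of a map $u$ bounded in $C^\alpha$. Let $\mathcal Y$ be the image under $\pi$ of the points of $I_1$ in $B(x_0,\rho_0/2)$.

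Fix a small constant $c_0$. For $y\in T$ with $|y|\le\rho_0/8$, let $\Lambda(y)$ be the smallest $\lambda\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ such that every point of $B_T(y,\lambda)$ is within $c_0\lambda$ of $\mathcal Y$. Since $f\ge f_{\min}$, a covering argument gives
$$\mathbb P(\Lambda(y)>\lambda)\lesssim e^{-c(\lambda/\varepsilon)^d},\qquad \varepsilon\le\lambda\le\bar\varepsilon .$$
Let $\Omega=\{\sup_y\Lambda(y)\le\bar\varepsilon\}$. A covering of $B_T(0,\rho_0/5)$ gives in the same way $\mathbb P(\Omega^c)\lesssim ne^{-c\log^{2}n}$. We now work on $\Omega$.

**Comparison of graphs.** For each unit vector $e\in T$, some point of $I_1$ equals $x_0+\sqrt{\bar\varepsilon}\,e+O(\bar\varepsilon)$. This point is within $O(\varepsilon^\alpha)$ of some $\tilde E(z)$ with $|z|\lesssim\sqrt{\bar\varepsilon}$. So $e$ is within $O(\sqrt{\bar\varepsilon})$ of the range of $d\tilde E(0)$.

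It follows that the differential of $\pi\circ\tilde E$ stays within $1/10+o(1)$ of a fixed isometry on $B_{\rho_0}$. Thus $\tilde E(B_{\rho_0})$ is the graph of a map $\tilde u$ bounded in $C^\alpha$, and $|u-\tilde u|\lesssim\varepsilon^\alpha$ on $\mathcal Y\cap B_T(0,\rho_0/4)$.

Let $\lambda=\Lambda(y)$. On any ball of fixed radius, the map $x\mapsto\lambda^{-\alpha}(u-\tilde u)(y+\lambda x)$ differs from its Taylor polynomial at $0$ by a map bounded in $C^\alpha$. This polynomial is therefore bounded on a set that comes within $c_0$ of every point of the unit ball. For $c_0$ small, equivalence of norms on polynomials bounds its coefficients. We apply this to each scalar projection, so the constant does not depend on $D$.

Define $\lambda(z)=\Lambda(\pi\tilde E(z))$ and $\delta_0=(u-\tilde u)\circ\pi\circ\tilde E$. Then $\Psi_0=\tilde E+\delta_0$ takes values in $M$, and
$$\|\delta_0(z+\lambda(z)\,\cdot)\|_{C^\alpha(B_4)}\lesssim\lambda(z)^\alpha .$$
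The tail bound on $\Lambda$ and the change of variables $y=\pi\tilde E(z)$ give (4).

**The normal chart.** We look for $\Psi(z)=\Psi_0(z+\xi(z))$ with $d\tilde E^\top(\Psi-\tilde E)=0$. Fix $z_1$ and write $\lambda=\lambda(z_1)$, $z=z_1+\lambda x$ and $\xi=\lambda^\alpha\zeta$. The equation becomes
$$d\tilde E(z)^\top\Big[\lambda^{-\alpha}\delta_0(z+\lambda^\alpha\zeta)+\int_0^1d\tilde E(z+t\lambda^\alpha\zeta)\zeta\,dt\Big]=0 .$$
By (10) and $\lambda^\alpha\le\varepsilon$, both factors are bounded in $C^\alpha$ as functions of $(x,\zeta)$, for $x\in B_2$ and bounded $\zeta$. The derivative in $\zeta$ of the left side is $\tilde g(z)+o(1)$, which is within $1/2$ of $I$.

The contraction principle gives a bounded solution $\zeta(x)$, unique among those with $|\xi|\le\varepsilon$. The solutions for different $z_1$ therefore agree. The solution is smooth, and implicit differentiation bounds it in $C^\alpha$. The bracket equals $\lambda^{-\alpha}\delta(z)$, which proves part 2.

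Since $\delta_0(0)=0$, we have $\Psi(0)=x_0$. By part 2, $d^2\Psi$ is bounded and $d\Psi=d\tilde E+o(1)$. So $\pi\circ\Psi$ is injective and covers a fixed ball, and $\Psi$ covers $M\cap\bar B(x_0,10h)$. For $X$ in this set and $\rho_1$ small, $z\mapsto|X-\tilde E(z)|^2$ is strictly convex on $B_{\rho_1}$, with critical point $\Psi^{-1}(X)$. This proves part 1.

**The bound on $\tilde b$.** Let $\hat g=dG^\top dG$ and $A_v=dG(z-v)-dG(z)$. At the point $z$,
$$\varphi_\varepsilon*\hat g-\tilde g=\int A_v^\top A_v\,\varphi_\varepsilon(v)\,dv-(d\tilde E-dG)^\top(d\tilde E-dG).$$
The matrix $A_v^\top A_v$ is a polynomial in $v$ without constant term, plus a remainder $O(|v|^\alpha(1+|v|)^\alpha)$. The right side is therefore $O(\varepsilon^\alpha)$.

Gauss's lemma gives $\hat g(y)y=y$ on $B_{2\rho_0}$, and $\hat g$ is bounded in $C^{\alpha-1}$. Hence, on $B_{\rho_0}$,
$$(\varphi_\varepsilon*\hat g)(z)z=\int\big[\hat g(z-v)(z-v)+\hat g(z-v)v\big]\varphi_\varepsilon(v)\,dv=z+O(\varepsilon^\alpha).$$
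So $|\tilde b|\lesssim\varepsilon^\alpha$. We also have $|\tilde b(z)|\le|\tilde g-\hat g||z|\lesssim\varepsilon^{\alpha-1}|z|$. ∎

Combining (5), (10) and part 2, we obtain on $\Omega$
$$|\gamma|\lesssim\lambda(z)^\alpha\ \text{ on }B(z,2\varepsilon),\qquad |d\gamma|+|\Gamma-\tilde\Gamma|\lesssim\varepsilon\log^4n. \tag{11}$$

### A.3 Proof of Proposition 3

**Existence.** Let $\chi_1=\chi(2\,\cdot/\rho_1)$ and $S_j^\circ=\varphi_{\varepsilon/2}*(\chi_1S_j)$. By Lemma 1, this family satisfies the first admissibility condition. On $B_{4h}$, we have $|S_0^\circ-S_0|\lesssim\varepsilon^{\beta\wedge2}$, and so $S_0^\circ\ge f_{\min}/2$.

By (2) and the decay of $\varphi$, for $j<m$ and on $B_{4h}$,
$$w\cdot\partial_zS_j^\circ-S_{j+1}^\circ=\varphi_{\varepsilon/2}*\big(\chi_1\Gamma(w,w)\cdot\partial_wS_j\big)+O(\varepsilon^3).$$
This settles the case $j=0$.

For $j\ge1$, replacing $\Gamma$ by $\tilde\Gamma$ costs $O(\varepsilon\log^4n)$. The function being convolved is then the inner product of the bounded field $d^2\tilde E[w,w]$ with the Lipschitz field $\chi_1\,d\tilde E\,\tilde g^{-1}\partial_wS_j$. The first field is unchanged by convolution with $\varphi_{\varepsilon/2}$. So the convolution equals $\tilde\Gamma(w,w)\cdot\partial_wS_j+O(\varepsilon)$. Since $|S_j-S_j^\circ|\lesssim\varepsilon$, the family $S^\circ$ is admissible.

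**Proof of (7).** Let $\Delta$ be the largest deviation of the normalised empirical moments in (6) from their means given $I_1$. Rosenthal's inequality gives the stated bound on $\Delta$. We have $J/\tilde J=1+O(\bar\varepsilon^2)$. Comparing the values of (6) at $\tilde S$ and $S^\circ$ therefore yields
$$\max_{|a|\le m}h^{-d}\Big|\int_{B_h}(z/h)^aT_0\Big|\lesssim r_n. \tag{12}$$
By (2), (11) and admissibility, for $|w|=1$ and $j<m$,
$$|w\cdot\partial_zT_j-T_{j+1}|\lesssim e_j+\|T_j\|. \tag{13}$$
Moreover, $T_m$ is bounded in $C^{\beta-m}$.

Put $\mathcal N=\max_jh^j\|T_j\|$. Integrating (13) along any segment of $B_{4h}$ gives
$$T_0(z+tw)=\sum_{j=0}^m\frac{t^j}{j!}T_j(z,w)+O(h\mathcal N+r_n). \tag{14}$$
With $z=0$, this says that $T_0$ is within $O(h\mathcal N+r_n)$ of a polynomial of degree $m$. By (12), $\|T_0\|\lesssim h\mathcal N+r_n$.

For any $z\in B_{4h}$, the segment $[z,z+hw]$ lies in $B_{4h}$ for all $w$ in a spherical cap of fixed size. By (14), $h^j|T_j(z,w)|\lesssim h\mathcal N+r_n$ on this cap. As $T_j(z,\cdot)$ is a homogeneous polynomial, the bound extends to all unit $w$. Thus $\mathcal N\lesssim h\mathcal N+r_n$, which gives (7).

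**Proof of (8).** Let $U(z,w)$ be a homogeneous polynomial of degree $j$ in $w$, of class $C^1$ and compactly supported in $z$. The Fourier transform of $w\cdot\partial_zU$ is $i(\xi\cdot w)\hat U(\xi,w)$. A product of nonzero polynomials is nonzero, so by compactness its norm is at least $c|\xi||\hat U(\xi,\cdot)|$. Plancherel's theorem gives Korn's inequality
$$\|\partial_zU\|_{L^2}\lesssim\|w\cdot\partial_zU\|_{L^2}.$$
Apply it to $U=\chi(z/t)T_j$, then use (13) and the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Theorem 1

We may assume $p>2$. The event $\Omega^c$ contributes $O(1/n)$ to the risk, so we work on $\Omega$. We will use
$$\bar\varepsilon^\alpha r_n h^{-1}\log n\lesssim\Delta+h^\beta+\varepsilon^{\alpha+1}, \tag{15}$$
which holds because $h$ and $\varepsilon/h$ absorb logarithms.

**Step 1: linearisation.** For $1\le j<m$, let
$$U_j=g^{-1}\partial_wS_j-\tilde g^{-1}\partial_w\tilde S_j=(g^{-1}-\tilde g^{-1})\partial_wS_j+\tilde g^{-1}\partial_wT_j .$$
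By Lemma 1 and (11),
$$|U_j|\lesssim\bar\varepsilon^2+|T_j|,\qquad |\partial_zU_j|\lesssim\varepsilon\log^4n+|T_j|+|\partial_zT_j| .$$
Formula (3) gives
$$|\mathcal D-\tilde{\mathcal D}|\lesssim\sum_{j=1}^{m-1}|z|^{j-1-d}\big(|U_j|+|z||\partial_zU_j|\big).$$
By (7) and (8), the integral of the right side over any annulus $\{t/2\le|z|\le t\}$ with $t\le h$ is $O(r_n/h)$. Also, $b=\tilde b+\gamma z$ satisfies $|b|\lesssim\bar\varepsilon^\alpha\min(1,|z|/\varepsilon)$. Summing over dyadic annuli,
$$\Big|\int b\cdot(\mathcal D-\tilde{\mathcal D})\Big|\lesssim\bar\varepsilon^\alpha r_nh^{-1}\log n .$$

Next, $J/\tilde J=1+\frac12\operatorname{tr}(\tilde g^{-1}\gamma)+O(\bar\varepsilon^{2\alpha})$, so
$$S_0=q/\tilde J-\tfrac12\tilde S_0\operatorname{tr}(\tilde g^{-1}\gamma)+O(\bar\varepsilon^\alpha r_n).$$
Proposition 1 and (15) now give
$$f(x_0)=\int\frac{K_hq}{\tilde J}-\int\tilde b\cdot\tilde{\mathcal D}-\int\langle W,\gamma\rangle+O(\Delta+h^\beta+\varepsilon^{\alpha+1}). \tag{16}$$
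The first sum in (9) estimates the first integral with $L^p$ error $O((nh^d)^{-1/2})$.

**Step 2: the weights.** For $k\ge1$, the $k$-th derivatives of $\tilde g$, and those of $\tilde S_j$ with $j<m$, are $O(\varepsilon^{1-k})$. Those of $\tilde S_0$ are always $O(\varepsilon^{-k})$. It follows that
$$|d^kW_t|\lesssim c_t\,t^{-d}\varepsilon^{-k}\mathbf 1_{B_{2t}}\quad(k\ge0),\qquad c_t=t+\mathbf 1_{t\ge h/2}. \tag{17}$$
The remainder $W-\sum_tW_t$ is supported in $B_{2\varepsilon}$ and is $O(|z|^{1-d})$. Its integral against $\gamma$ is $O(\varepsilon\lambda(0)^\alpha)$, whose $L^p$ norm is $O(\varepsilon^{\alpha+1})$ by (4).

For each fixed $a>0$,
$$\sum_tc_t(\varepsilon/t)^a\lesssim\varepsilon+(\varepsilon/h)^a. \tag{18}$$
Indeed, $\sum_tt(\varepsilon/t)^a$ is $O(\varepsilon)$ if $a>1$, and is $O\big((\varepsilon/h)^ah\log n\big)$ otherwise.

We now condition on $I_1$ and $I_2$. Both $q$ and $\tilde q$ are bounded above and below, and $|q/\tilde q-1|\lesssim r_n$. Replacing $q/\tilde q$ by $1$ in the conditional means of all the $L_t$ and $Q_t$ therefore costs $O(\bar\varepsilon^\alpha r_n)$ in total. This is covered by (15).

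**Step 3: the linear terms.** After this replacement, the mean of $L_t$ is the integral of $W_t$ against the first term of (5). Since $nt^d\ge1$, Rosenthal's inequality, (17) and (4) bound the fluctuation of $L_t$ in $L^p$ by a constant times $c_t\varepsilon^\alpha(\varepsilon/t)^{d/2}$. By (18), these bounds sum to $O(\varepsilon^{\alpha+1}+(nh^d)^{-1/2})$.

**Step 4: bias of the quadratic terms.** Write $\eta=\eta_t\le\varepsilon$ and
$$C^{kl}(v)=\int W_t^{kl}(z)|\delta(z+v)-\delta(z)|^2dz .$$
After the replacement, the mean of $Q_t$ is $\frac12(\psi_\eta*\partial_{kl}C^{kl})(0)$. Its target is $\int W_t^{kl}\langle\partial_k\delta,\partial_l\delta\rangle=\frac12\partial_{kl}C^{kl}(0)$.

Up to an additive constant, $C^{kl}$ is the sum of two correlations $c(v)=\int u_1(z)\cdot u_2(z+v)\,dz$, with
$$(u_1,u_2)=(W_t^{kl},|\delta|^2)\qquad\text{and}\qquad(u_1,u_2)=(-2W_t^{kl}\delta,\delta).$$
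Since $\psi=2\phi-\phi*\phi$ and $\phi$ is even,
$$(\psi_\eta*\partial_{kl}c-\partial_{kl}c)(0)=\int(\partial_ku_1-\phi_\eta*\partial_ku_1)\cdot(\partial_lu_2-\phi_\eta*\partial_lu_2).$$
The integrand at $z$ is $O(\eta^s|u_1|_\alpha|u_2|_\alpha)$, where the coefficients are taken on $B(z,\varepsilon)$. Rescale this ball to unit size. By (17) and Proposition 2, in both cases,
$$|u_1|_\alpha|u_2|_\alpha\lesssim c_tt^{-d}\big(\lambda(z)/\varepsilon\big)^{2\alpha}\mathbf 1_{B_{3t}}(z).$$
By (4), the bias has $L^p$ norm $O(c_t\eta^s)$.

**Step 5: fluctuation of the quadratic terms.** The kernel $H$ of the two-sample U-statistic $Q_t$ satisfies
$$|H(z,z')|\lesssim c_t(t\eta)^{-d}\lambda(z)^s\,\mathbf 1\{|z|\le2t,\ |z-z'|\le\eta\}.$$
Put
$$\ell_t=\Big(t^{-d}\int_{B_{2t}}\lambda^{sp}\Big)^{1/p},\qquad \nu_t=n^2t^d\eta^d=(\varepsilon/\eta)^{2s}.$$
Then $1\le\nu_t\le nt^d$.

Use the Hoeffding decomposition. By the inequalities of Rosenthal and Jensen, the two linear parts have conditional $L^p$ norm $O(c_t\ell_t(nt^d)^{-1/2})$. By [Giné et al., 2000, Proposition 2.1 and (2.18)], the norm of the degenerate part is at most a constant times
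$$N^{-1}\|H\|_{L^2}+N^{\frac1p-\frac32}\big(\|H\|_{L^p_zL^2_{z'}}+\|H\|_{L^p_{z'}L^2_z}\big)+N^{\frac2p-2}\|H\|_{L^p}.$$
Here we used that centring increases these mixed norms by at most a factor $4$. By Jensen's inequality, the display is at most a constant times
$$c_t\ell_t\big(\nu_t^{-1/2}+\nu_t^{-1/2}(nt^d)^{\frac1p-\frac12}+\nu_t^{\frac1p-1}\big)\lesssim c_t\ell_t\nu_t^{-1/2}.$$
By (4), the unconditional norm of the fluctuation is $O(c_t\varepsilon^s\nu_t^{-1/2})=O(c_t\eta^s)$.

**Step 6: conclusion.** Sum the bounds of Steps 4 and 5 using (18), and note that $s+1\ge\alpha+1$. By (16), the risk is at most a constant times
$$h^\beta+(nh^d)^{-1/2}+\varepsilon^{\alpha+1}+\varepsilon^s(\varepsilon/h)^{sd/(2s+d)} .$$
The second and fourth terms decrease in $h$. They equal $h^\beta$ at $h=n^{-\theta_1/\beta}$ and $h=n^{-\theta_3/\beta}$, respectively. With $h=n^{-\theta/\beta}$, every term is therefore at most $n^{-\theta}$. ∎

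### A.5 Proof of Theorem 2, part 2

Apart from $s$, $\varepsilon$ and $\chi$, notation in this subsection and the next is local.

Both proofs use the following observation. Let $F$ be a smooth isometric embedding of a fixed compact Riemannian manifold. Suppose that $F$ is bounded in $C^\alpha$ and that $|F(y)-F(y')|\gtrsim\operatorname{dist}(y,y')$. Then its image has reach bounded below, by (R1). The image also has bounded $\alpha$-Hölder coefficient, because its exponential maps are $F\circ\exp_y$.

**The base embedding.** Let $F_0(y)=yy^\top$ be the Veronese embedding of $S^d/\{\pm1\}$ in the space of symmetric matrices, with the Frobenius norm. This space has dimension $(d+1)(d+2)/2$.

Write $y=e_0\cos t+\omega\sin t$, with $\omega$ a unit vector orthogonal to $e_0$. A map of the form
$$F(y)=c(t)\,e_0e_0^\top+a(t)(e_0\omega^\top+\omega e_0^\top)+b(t)\,\omega\omega^\top$$
induces the metric
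$$(c'^2+2a'^2+b'^2)\,dt^2+2(a^2+b^2)\,d\omega^2 .$$
The map $F_0$ corresponds to $(a_0,b_0,c_0)=(\sin t\cos t,\ \sin^2t,\ \cos^2t)$. Its metric is $2dt^2+2\sin^2t\,d\omega^2$.

**A local bending.** Let $\kappa$ be a small constant, and put $\lambda=\kappa\varepsilon$ and $\mu=\kappa\lambda^{\alpha-2}\le\kappa$. Take smooth probability densities $u_1,u_2$ supported in $(1,2)$ and $(3,4)$, respectively. For $\nu\in[0,2]$, let $u(x)=x(u_1(x)-\nu u_2(x))$. For $t\le5\lambda$, define
$$b=b_0+\mu\lambda^2u(t/\lambda),\qquad a=\sqrt{\sin^2t-b^2},\qquad c(t)=1-\int_0^t\sqrt{2-2a'^2-b'^2}.$$

Write $x=t/\lambda$. Taylor expansion gives, successively,
$$a-a_0=-\mu\lambda^3\,[xu(x)+O(\kappa)],$$
$$2-2a'^2-b'^2=\sin^22t+\mu\lambda^2\,[4u(x)+O(\kappa)],$$
$$c'-c_0'=-\mu\lambda\,[u_1(x)-\nu u_2(x)+O(\kappa)].$$
The remainders are supported in $\operatorname{supp}u\subset(1,4)$, and the bounds hold for any fixed number of derivatives in $x$. In particular, the square roots are well defined.

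For small $\kappa$, the quantity $(c-c_0)(4\lambda)$ has opposite signs at $\nu=0$ and $\nu=2$. Choose $\nu$ so that it vanishes. Then $F$ extends to a smooth map that equals $F_0$ outside $\{\lambda\le t\le4\lambda\}$. By construction, $F$ induces exactly the same metric as $F_0$.

The $k$-th derivatives of $F-F_0$ are $O(\kappa\lambda^{\alpha-k})$. So $\|F-F_0\|_{C^\alpha}\lesssim\kappa$, and the observation above applies to $F$.

**Moving the target.** Let $t_1=5\lambda/2$ and $y_1=e_0\cos t_1+e_1\sin t_1$. Then
$$F(y_1)=y_1y_1^\top-\xi\,e_0e_0^\top,\qquad \xi=\kappa\lambda^\alpha(1+O(\kappa)).$$
The leading eigenvector of this matrix lies in the plane $(e_0,e_1)$, at an angle $t_*$ given by
$$\tan2t_*=\frac{\sin2t_1}{\cos2t_1-\xi}.$$
Hence $t_*-t_1\asymp\kappa\lambda^{\alpha+1}$.

Let $O$ be the reflection that reverses the other eigenvector in this plane, and set $\bar F(y)=OF(Oy)O$. This is a second isometric embedding with the same bounds. It equals $F_0$ outside a ball of radius $O(\lambda)$ around $e_0$. Since $O$ commutes with $F(y_1)$,
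$$\bar F(Oy_1)=F(y_1).$$
Translate both embeddings so that this common point is $x_0$. Its two preimages, $y_1$ and $Oy_1$, lie at angles $t_1$ and $2t_*-t_1$.

Give $S^d/\{\pm1\}$ the smooth density proportional to $1+\langle y,e_0\rangle\langle y,e_1\rangle$, and push it forward by $F$ and by $\bar F$. Both laws belong to the model. Their densities at $x_0$ differ by an amount of order $\kappa\lambda^{\alpha+1}$.

The two embeddings agree outside a set of probability $O(\lambda^d)$. The laws of the two samples are therefore at total variation distance $O(n\lambda^d)=O(\kappa^d)$. For small $\kappa$, Le Cam's two-point lemma [Tsybakov, 2008, Chapter 2] gives $R_n(D)\gtrsim\varepsilon^{\alpha+1}$. ∎

### A.6 Proof of Theorem 2, part 3

We build two random isometric embeddings of the flat torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, first in a Hilbert space. Producing a prescribed metric by small oscillations in normal directions is an idea of [Nash, 1954].

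By (1) and $d\theta_1<\beta\wedge(d/2)$, the assumption implies $2s<d$, $\beta>s$ and $d\theta_3>s$. Let $\eta$ be a power of $2$ with $\eta^s\asymp n^{-\theta_3}$, and let $h=\kappa\eta^{s/\beta}$ for a small constant $\kappa$. Then
$$\eta\ll\varepsilon\ll h\ll1,\qquad n^2h^d\eta^d(\eta/\varepsilon)^{2s}\asymp\kappa^d. \tag{19}$$

**Step 1: random coordinates.** Fix $0<\nu<d/2-s$ and put $a_\ell=\ell^s(\ell/\varepsilon)^\nu$. Sums over $\ell$ run over the powers of $2$ in $[2\eta,\varepsilon]$. Let $\mathcal U_\ell$ be a maximal $\ell/2$-separated subset of $\mathbb T$. Let the coefficients $\zeta_{\ell,u}$ be independent, with density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Define
$$\Xi_\ell(z)=z+\sum_{\ell'\ge\ell}a_{\ell'}\sum_{u\in\mathcal U_{\ell'}}\zeta_{\ell',u}\,\chi\Big(\frac{z-u}{\ell'}\Big)(z-u),\qquad \Xi=\Xi_{2\eta},$$
$$\Theta_j(y)=y+jh^\beta\chi(y/h)y,\qquad j\in\{0,1\}.$$
These maps are diffeomorphisms with differential $I+o(1)$. The map $\Xi$ is bounded in $C^\alpha$, and $\Theta_j$ is bounded in $C^{\beta+1}$, hence in $C^\alpha$.

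Write $g[\Phi]=d\Phi^\top d\Phi$, and set
$$\gamma_\ell=g[\Xi_\ell]-g[\Xi_{2\ell}],\qquad \gamma_*=g[\Theta_1\circ\Xi]-g[\Xi].$$
Fix a large integer $L$ and let $\|\gamma\|_\ell=\max_{k\le4L}\ell^k\|d^k\gamma\|_\infty$. The chain rule gives
$$\|\gamma_\ell\|_\ell\lesssim a_\ell,\qquad \|\gamma_*\|_\eta\lesssim h^\beta\le\eta^s .$$
The field $\gamma_*$ is supported in $B_{3h}$.

**Step 2: the embeddings.** For a field $\gamma$ of symmetric matrices, define the kernel
$$k_{\ell,\gamma}(z,z')=-\tfrac14\,\chi\Big(\frac{z-z'}\ell\Big)\big(\gamma(z)+\gamma(z')\big)[z-z',z-z'] .$$
It vanishes on the diagonal, and its mixed derivative $\partial_z\partial_{z'}$ there equals $\gamma$.

Let $k_\ell^0$ be the kernel of $\ell^{d+2}(1-\ell^2\Delta)^{-2L}$, where $\Delta$ is the Laplacian of $\mathbb T$. Its Fourier series shows that its derivatives of order $k<4L-d$ are $O(\ell^{2-k})$. It also shows that its mixed derivative on the diagonal is a constant multiple of $I$.

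Apply $(1-\ell^2\Delta)^L$ to both variables of $k_{\ell,\gamma}$. The result is $O(\ell^2\|\gamma\|_\ell)$ and is supported in $\{|z-z'|\le2\ell\}$. By Schur's test, its operator norm on $L^2$ is $O(\ell^{d+2}\|\gamma\|_\ell)$. Hence $C\|\gamma\|_\ell\,k_\ell^0+k_{\ell,\gamma}$ is positive semidefinite for some constant $C$.

For a large constant $C_1$, each bracket in
$$\mathsf k_j=\sum_\ell\big[C_1a_\ell k^0_\ell+k_{\ell,\gamma_\ell}\big]+\big[C_1\eta^sk^0_\eta+j\,k_{\eta,\gamma_*}\big]$$
is thus the Gram kernel of a Hilbert-valued map. The $k$-th derivatives of the map at scale $\ell$ have squared norm $O(a_\ell\ell^{2-2k})$. Its squared $C^\alpha$ norm is therefore $O((\ell/\varepsilon)^\nu)$. For the last bracket, the corresponding bound is $O(1)$.

The direct sum $G_j$ of these maps has Gram kernel $\mathsf k_j$ and is bounded in $C^\alpha$. It satisfies
$$g[G_j]=g[\Theta_j\circ\Xi]-(1-c_n)I,$$
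where $c_n=O(\varepsilon^s)$ depends neither on $j$ nor on $\zeta$.

Let $\mathcal C$ be the standard isometric embedding of $\mathbb T$ in $\mathbb R^{2d}$, and let $F_j=(\sqrt{1-c_n}\,\mathcal C,\ G_j)$. Then $F_j\circ(\Theta_j\circ\Xi)^{-1}$ is an isometric embedding of $\mathbb T$ that satisfies the two bounds stated at the start of A.5.

Let $z$ have density $\det d\Xi$, so that $\Xi(z)$ is uniform, and consider the law of $x_0+F_j(z)-F_j(0)$. In flat coordinates its density is $(\det d\Theta_j)^{-1}\circ\Theta_j^{-1}$, which is close to $1$ and bounded in $C^\beta$. Since $|\Xi(0)|<h$, its value at $x_0$ is
$$(1+jh^\beta)^{-d}. \tag{20}$$

**Step 3: the two hypotheses are hard to distinguish.** Let $z_0=0$. Given $\zeta$, draw $z_1,\dots,z_n$ independently with density $\det d\Xi$. Let $\mathbb Q_j$ be the joint law of these points and of the matrix $(\mathsf k_j(z_i,z_{i'}))_{0\le i,i'\le n}$. We claim that the squared Hellinger distance satisfies
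$$H^2(\mathbb Q_0,\mathbb Q_1)\lesssim\kappa^d+o(1). \tag{21}$$

Call a pair $i<i'$ *close* if $|z_i-z_{i'}|\le2\eta$ and $|z_i|\le4h$. Only the entries of close pairs depend on $j$. The probability that a close pair involves $z_0$ is $O(n\eta^d)=o(1)$, and we discard this event.

For a close pair, let $R$ be the distance from $z_i$ to the nearest of the remaining points, $z_0$ included. Let $\ell$ be the largest power of $2$ not exceeding $\varepsilon\wedge(R/20)$.

Suppose first that $\ell\ge8\eta$ for all close pairs. For each of them, select a coefficient $\zeta_{\ell,u}$ with $|u-z_i|\le\ell/2$. Both points of the pair lie in $B(u,\ell)$, and no other point lies in $B(u,10\ell)$. The selected coefficient affects only $\gamma_*$ and the $\gamma_{\ell'}$ with $\ell'\le\ell$, and only inside $B(u,2\ell)$. So it affects no entry of the matrix other than that of its own pair.

Condition on the points and on all unselected coefficients. Their joint law does not depend on $j$. The likelihood $\prod_{i\ge1}\det d\Xi(z_i)$ factorises over the selected coefficients, which are therefore conditionally independent. Each has a density $\varpi$ proportional to
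$$\cos^2(\pi\zeta/2)\,\det d\Xi(z_i)\,\det d\Xi(z_{i'})\quad\text{on }[-1,1].$$
In particular, $\sqrt\varpi$ is Lipschitz on $\mathbb R$ with a bounded constant.

Put $v=z_i-z_{i'}$. The sum over scales telescopes. Up to a term depending on neither $j$ nor $\zeta$, the entry of the pair equals
$$-\tfrac14\big(|d\Xi(z_i)v|^2+|d\Xi(z_{i'})v|^2\big)+j\,k_{\eta,\gamma_*}(z_i,z_{i'}).$$
Write this as $-a_\ell|v|^2\Phi_j(\zeta)$, as a function of the selected coefficient. At both points, $\partial_\zeta\,d\Xi=a_\ell I$. Also, $\gamma_*$ and $\partial_\zeta\gamma_*$ are $O(\eta^s)$. Hence, on $[-3,3]$,
$$\Phi_0'=1+o(1),\qquad \Phi_0''=o(1),\qquad \|\Phi_1-\Phi_0\|_{C^1}\lesssim\eta^s/a_\ell .$$
If $\eta^s/a_\ell$ is small, then $T=\Phi_0^{-1}\circ\Phi_1$ is within $O(\eta^s/a_\ell)$ of the identity in $C^1([-2,2])$. The squared Hellinger distance between the two conditional laws of the entry is then
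$$\int\big(\sqrt{\varpi(T)\,T'}-\sqrt\varpi\big)^2\lesssim(\eta^s/a_\ell)^2=(\eta/\varepsilon)^{2s}(\varepsilon/\ell)^{2s+2\nu}.$$
If $\eta^s/a_\ell$ is not small, the same bound holds trivially.

By independence, the conditional squared Hellinger distance between the two matrices is at most a constant times the sum of these bounds over close pairs. This remains true when some close pair has $\ell<8\eta$, since the sum is then bounded below.

Given $\zeta$, the points have density at most $2$. A fixed pair is close with probability $O(h^d\eta^d)$. Since $nh^d\ge1$, for $t\le20\varepsilon$,
$$\mathbb P(\text{close},\ R\le t)\lesssim nh^d\eta^dt^d+\eta^dt^d\lesssim h^d\eta^d(t/\varepsilon)^d .$$
As $2s+2\nu<d$, the expected sum is $O(n^2h^d\eta^d(\eta/\varepsilon)^{2s})$. By (19), this proves (21).

**Step 4: finite ambient dimension.** Fix $n$. We modify $G_j$ in three ways.

1. Replace $G_j$ by its Fourier partial sum of order $K$. Its values span a space whose dimension is bounded in terms of $K$ and $d$. We write it in Euclidean coordinates, using the square root of the Gram matrix of its coefficients.
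2. Append an independent $\mathbb R^{n+1}$-valued trigonometric polynomial $Y$ of degree $n+1$, whose coefficients are independent and uniform on $[-\varsigma,\varsigma]$.
3. Apply an independent Haar-distributed orthogonal matrix to the resulting map.

The block $\sqrt{1-c_n}\,\mathcal C$ and the law of $z$ are unchanged. The resulting embeddings are smooth and take values in a Euclidean space.

For $L$ large, the partial sums converge in $C^{\alpha+\beta+4}$, uniformly in $\zeta$. As $K\to\infty$ and $\varsigma\to0$, the metrics, the exponential maps and the densities therefore converge in $C^{\alpha+\beta+1}$. For $K$ large and $\varsigma$ small, all these laws belong to the model, and their values at $x_0$ are within $o(h^\beta)$ of (20).

By rotation invariance, the observations can be generated from the points $z_i$ and the Gram matrix of the modified map at $z_0,\dots,z_n$, through a Markov kernel that does not depend on $j$. This Gram matrix is the sum of that of the partial sum and that of $Y$.

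Trigonometric polynomials of degree $n+1$ interpolate arbitrary values at $n+1$ distinct points. So, given the points, the Gram matrix of $Y$ has a Lebesgue density on symmetric matrices. Fix $\varsigma$ and let $K\to\infty$. By continuity of translations in $L^1$ and dominated convergence, the joint law of the points and the Gram matrix converges in total variation. Its limit is obtained from $\mathbb Q_j$ by adding the Gram matrix of $Y$, an operation that cannot increase the distance between the hypotheses.

By (21), for $\kappa$ small and $K$ large, the two mixtures of sample laws are at total variation distance at most $1/2$. Their targets are separated by a constant times $h^\beta\asymp n^{-\theta_3}$. Le Cam's lemma for mixtures [Tsybakov, 2008, Chapter 2] gives the lower bound in the resulting dimension $D_n$, and hence in all larger dimensions. ∎
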